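# Every Reversible Scan Is Two Linear Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent memory can be evaluated by a parallel scan when the effect of a block of inputs fits in a summary of fixed size. Linear recurrences have this property. We prove that, among recurrences with invertible updates, they account for every case. Suppose blocks of one length $N\ge(m+3)3^m$ can be encoded continuously in $m$ real coordinates. Then the updates generate a Lie group of dimension at most $m$. Moreover, two stacked linear recurrent layers with at most $3m^2+3m+1$ coordinates reproduce the recurrence exactly, at every length and from every initial state. The updates need only be continuous, the decoder is arbitrary, and no rule for merging summaries is assumed. When the conclusion fails, every $m$-dimensional summary has an error bounded below independently of the length. In one dimension, affine and Möbius recurrences are the only building blocks. For order-independent learners that never erase evidence, every continuous state can be replaced by a running sum of the same dimension. The proofs rest on a version of Hilbert's fifth problem in which compressibility of words of one length replaces the manifold hypothesis.

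## 1 Must a compressible memory be linear?

Jenkinson Alvarez (2026) computes the smallest continuous state that lets a learner respond correctly to further observations. The calculation covers ridge regression, smooth convex residual losses, and kernel attention. Its lower bounds allow arbitrary continuous encoders. Yet whenever a state of fixed size exists in those families, an optimal one is a running sum.

Sequence modeling shows a similar pattern. Linear attention, selective state-space models, and delta-rule memories summarize a block of inputs by an affine map (Katharopoulos et al., 2020; Gu and Dao, 2023; Yau et al., 2025). A recent nonlinear scan works because its Riccati updates lift to matrix products (Farsang et al., 2026). These examples leave open whether some other nonlinear recurrence has equally small summaries for a different reason.

We ask: *does the existence of a small continuous summary force linear structure?* For memories that do not erase information, the answer is yes. The hypothesis mentions no loss, architecture, or derivative, and it is needed at only one length. Order-independent learners reduce to one sum. Ordered recurrences reduce to a matrix product followed by a second linear layer, which records what that product misses.

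## 2 Chunk summaries: one length decides all lengths

Throughout, the input domain $Z\subset\mathbb R^k$ is nonempty, convex, and either open or closed. The state space $X$ is a locally compact, locally connected metric space, such as $\mathbb R^n$ or a manifold.

A *reversible recurrence* is a continuous map $(z,x)\mapsto T_z(x)$ for which every $T_z$ is a homeomorphism of $X$. The inverse of an update need not be another update. Examples include gated linear recurrences with invertible gates, flows of globally Lipschitz differential equations, and leaky-ReLU recurrences with invertible weights.

A chunk $h=(z_1,\dots,z_N)$ acts by $T_h=T_{z_N}\circ\dots\circ T_{z_1}$. Its best $m$-coordinate summary has error

$$
E_N(m)=\inf_{s,D}\ \sup_{h\in Z^N,\ x\in X}\ \operatorname{dist}\bigl(D(s(h),x),\,T_h(x)\bigr),
\tag{1}
$$

where $s:Z^N\to\mathbb R^m$ is continuous and $D$ is arbitrary. This is the summary model of Jenkinson Alvarez (2026), with the incoming state unknown to the encoder. Any continuous associative scan on $m$ coordinates that computes the recurrence from every initial state gives $E_N(m)=0$. Put

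$$N_m=(m+3)3^m.$$

**Theorem 1 (Linear structure or an error floor).** *For every reversible recurrence and every $m\ge0$, at least one of the following holds.*

*(a) There is $\gamma>0$ such that $E_N(m)\ge\gamma$ for all $N\ge N_m$.*

*(b) The updates generate a Lie group of dimension $r\le m$ acting continuously on $X$. There are continuous gates $A,b,B,c$ and fixed initial vectors $u_0,v_0$ such that the layers*

$$
\begin{aligned}
u_t&=A(z_t)\,u_{t-1}+b(z_t), & u_t&\in\mathbb R^{r^2+r+1},\\
v_t&=B(z_t,u_{t-1})\,v_{t-1}+c(z_t,u_{t-1}), & v_t&\in\mathbb R^{2r(r+1)},
\end{aligned}
\tag{2}
$$

*satisfy $T_{(z_1,\dots,z_t)}(x)=D(u_t,v_t,x)$ for all $t$, all inputs, and all $x\in X$. The readout $D$ is a single function, continuous on the reachable states.*

Each layer in (2) is affine in its own state, so each is evaluated by the standard scan. Appendix C derives Theorem 1 from Theorems 2 and 3 below.

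**Associativity is a consequence.** Suppose $E_N(m)=0$ for one $N\ge N_m$. Then (b) holds. All chunks of a given length lie in one component of the group, and Whitney's theorem embeds that component in $\mathbb R^{2r}$. Hence chunks of *every* length have exact summaries with $2m$ coordinates, merged by group multiplication.

**Summary size has a gap.** Let $m_N$ be the least dimension of an exact summary at length $N$. Either $m_N$ is bounded, or $(m_N+3)3^{m_N}>N$ for every $N$. Unbounded growth slower than $(1-o(1))\log_3N$ is impossible, even along a subsequence.

## 3 A rigidity theorem without derivatives

Let $G$ be a Hausdorff topological group and let $z\mapsto[z]\in G$ be continuous. For a word $h=z_1\cdots z_n$, write $[h]=[z_1]\cdots[z_n]$.

A *$j$-probe of length $n$* is a continuous map $W:\overline O\to Z^n$, where $O=-O$ is a bounded open neighborhood of $0$ in $\mathbb R^j$, such that

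$$
[W(u)]\ne[W(-u)]\qquad\text{for all }u\in\partial O.
\tag{3}
$$

For $j=0$ the condition is empty. By the Borsuk–Ulam theorem, any continuous encoder into fewer than $j$ coordinates merges one of the pairs in (3). The next result says that the absence of this obstruction forces Lie structure.

**Theorem 2 (Finite-length rigidity).** *Suppose there is no $(m+1)$-probe of length $N_m$. Then the subgroup $F$ generated by $\{[z]:z\in Z\}$ has a Lie group topology of dimension at most $m$. Both $z\mapsto[z]\in F$ and the inclusion $F\to G$ are continuous for this topology.*

The hypothesis gives no direct bound on the dimension of the set of products. A decoder can trace a space-filling curve, so a low-dimensional code can describe a high-dimensional set. The hypothesis also says nothing about long words or words containing inverses.

**A maximal probe absorbs small changes.** Choose $j\le m$ so that arbitrarily small $j$-probes exist at length $n=3^j$, while arbitrarily small $(j+1)$-probes do not exist at length $3n$. Concatenate a small probe with a word of length $2n$ and vary that word slightly. If no change of the probe parameter could compensate, the concatenation would be a $(j+1)$-probe. Thus every small quotient $[x][x']^{-1}$ of length $2n$ equals a small quotient $[y]^{-1}[y']$ of length $n$.

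**Short quotients form compact neighborhoods.** Absorption halves the length and exchanges the side of the inverse. These two operations make small quotients stable under multiplication and conjugation. They therefore define a group topology with compact connected neighborhoods, to which the solution of Hilbert's fifth problem applies.

**Thin paths bound the dimension.** Repeated absorption lets words of length $n$ follow any sufficiently small connected open set, however thin. If a Lie quotient had $m+1$ independent directions, we could follow each with its own block. The blocks together would form an $(m+1)$-probe. Appendix A gives the complete argument.

## 4 Linear realization: the adjoint and the center

Theorem 2 does not by itself produce a linear recurrence. A Lie group need not have a faithful matrix representation. A second layer avoids this obstruction and keeps the width quadratic.

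**Theorem 3 (Two layers of quadratic width).** *Let a Lie group $F$ of dimension $r$ act continuously on $X$, and let $z\mapsto T_z\in F$ be continuous. Then the recurrence has a realization (2) with the properties stated in Theorem 1(b).*

**The first layer loses only a central element.** Lift the computation to the universal cover $L$ of the identity component. The first layer stores the adjoint matrix, the image in $L/[L,L]$, and a counter. These quantities have affine updates. They determine the group element up to a closed central subgroup $C$.

**The second layer carries its characters.** The group $C$ is described by at most $r$ real-valued or circle-valued characters. Each real character becomes a running sum. Each circle character becomes a unit vector in $\mathbb C^{r+1}$ with a rank-one gate. These increments and gates are unchanged by multiplication by $C$, so the input and the first layer determine them. Appendix B constructs both layers.

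**A phase oscillator shows both roles.** On $X=\mathbb R$, take

$$
T_{\omega,a}(\theta)=\theta+\omega+2\arg(1+ae^{-i\theta}),\qquad \omega\in\mathbb R,\quad a\in\mathbb C,\ |a|<1.
\tag{4}
$$

These are the lifts of the Möbius maps of the circle. They form the universal cover of $\mathrm{PSL}_2(\mathbb R)$, so three coordinates summarize any chunk. Every continuous finite-dimensional representation of this group sends $\theta\mapsto\theta+4\pi$ to the identity. In (2), the first layer tracks the map of the circle and the second counts the winding.

## 5 Scalar channels: affine or Möbius

Many recurrent layers consist of independent scalar channels. For these the possibilities can be listed. Call an input *blank* if its update is the identity.

**Corollary 4 (Scalar classification).** *Let $T$ be a reversible recurrence on $\mathbb R$ with a blank input, and suppose $E_N(m)=0$ for some $N\ge N_m$. Remove the states fixed by every update. Each remaining interval $I$ is invariant and admits a homeomorphism $\psi:I\to\mathbb R$ with one of two properties: every $\psi T_z\psi^{-1}$ is affine, or every $\psi T_z\psi^{-1}$ has the form (4).*

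The first family contains the usual gated linear channel. The second is the Riccati family used by Farsang et al. (2026), extended to the projective line and lifted. Under these hypotheses, neither a larger summary nor a nondifferentiable activation creates a third family.

## 6 When is prediction a sufficient state?

We now return to cumulative learning. A *learner* is a map $f$ from finite histories to a Hausdorff space of predictors, continuous at each length and invariant under reordering. For histories of equal length, write

$$h\equiv h'\quad\text{if}\quad f(hu)=f(h'u)\ \text{ for every finite continuation }u,$$

including the empty one. A *prefix summary* is a continuous map $s:Z^N\to\mathbb R^m$ such that $s(h)=s(h')$ implies $h\equiv h'$.

Call the learner *lossless* if $hu\equiv h'u$ implies $h\equiv h'$. This says that shared new observations never erase a distinction between histories. It is a property of the function $f$, and the implementation need not be reversible.

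**Theorem 5 (A sum is an optimal state).** *Suppose a lossless learner has an $m$-coordinate prefix summary at one length $N\ge N_m$. Then there is a continuous $\varphi:Z\to\mathbb R^m$ such that $\sum_i\varphi(z_i)$ is a prefix summary at every length. In particular,*

$$f(z_1,\dots,z_n)=g_n\Bigl(\sum_{i=1}^n\varphi(z_i)\Bigr)\qquad\text{for all }n\text{ and all histories}.$$

Jenkinson Alvarez (2026) identifies $\equiv$ with equality of accumulated gradient functions for residual losses, and with equality of the numerator and denominator for attention. Those learners are therefore lossless. Theorem 5 shows that the optimality of additive evidence in those examples depends on neither convexity nor smoothness.

**A predictor that suffices is a function of $d$ moments.** Suppose the predictor $w_h\in\mathbb R^d$ is itself a state, so that $w_{hz}=U_{|h|}(w_h,z)$ with each $U_n(\cdot,z)$ injective. Then $h\equiv h'$ means $w_h=w_{h'}$, and the learner is lossless. Hence $w_h$ is a function of the count and of $d$ additive statistics. This extends the Kolmogorov–Nagumo description of scalar means to vector predictors and vector observations.

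**Losslessness cannot be omitted.** The running maximum has a one-coordinate state, but it has no continuous sum representation of fixed dimension (Wagstaff et al., 2019). A large observation erases the distinction between smaller ones.

*Table 1: What an exact $m$-coordinate summary at one length $N\ge N_m$ forces.*

| Memory | Exact realization at all lengths | Coordinates |
|---|---|---|
| Reversible recurrence | two linear layers | at most $3m^2+3m+1$ |
| Reversible scalar recurrence with a blank input | affine or lifted Möbius maps | at most $3$ per interval |
| Lossless order-independent learner | one sum, with known length | at most $m$ |

## 7 Earlier theory and the reach of the conclusions

**Bounded dimension is a classical route to Lie groups.** Gleason and Palais (1957) proved that a locally arcwise connected group is a Lie group if its compact metrizable subsets have bounded dimension. The idea that a maximal family absorbs one further arc is theirs. Brown and Houston (1987) and Hofmann and Weiss (1988) build local groups from quotients in cancellative semigroups that are assumed to be manifolds. Theorem 2 assumes no dimension bound on subsets of the group and no manifold structure. It uses only words of one length, without inverses. The use of antipodal pairs against continuous encoders comes from nonlinear width theory (DeVore et al., 1989).

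**Linearization and cascades come from control theory.** Wei and Norman (1964) and Krener (1975, 1977) give product, bilinear, and cascade descriptions of smooth systems with a finite-dimensional Lie algebra. Theorem 3 uses the cascade idea. It gives a global discrete-time realization with two layers and quadratic width, and Theorem 2 derives its Lie hypothesis from a memory bound.

**Work on parallel recurrences addresses other questions.** Yau et al. (2025) show that many existing layers share one affine scan, and they extend the design to nonassociative aggregation. Merrill et al. (2026) compare linear and nonlinear recurrences through circuit complexity. Iterative solvers parallelize nonlinear recurrences without an exact summary of fixed size (Lim et al., 2024), so Theorem 1 does not restrict them. Our result is a converse to the affine scan construction that applies to each reversible recurrence individually.

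**General sum decompositions grow with the history.** Continuous symmetric functions have sum representations whose width depends on the number of inputs, and this dependence is necessary (Zaheer et al., 2017; Wagstaff et al., 2019). Pasteczka (2019) measures the complexity of a mean by the dimension of its additive state. Theorem 5 shows that, for lossless learners with known length, allowing nonlinear states does not lower this dimension. The scalar prototype is due to Kolmogorov (1930) and Nagumo (1930).

**Scope.** Theorem 1 does not cover hard resets, max-plus scans, or updates that are injective but not onto. Inputs must vary continuously, since chunks over a finite alphabet can be numbered with one real coordinate. The gates may be dense, and we do not bound the cost or conditioning of the gates or the readout. The floor $\gamma$ depends on the recurrence and on $m$. We do not know the optimal threshold $N_m$, and we prove no lower bound against all one-layer simulations.

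**Conclusion.** For a reversible recurrence, a small continuous summary at one sufficiently large length forces a Lie group of updates and an exact realization by two linear layers. For a lossless learner, it forces an additive state of no larger dimension. An exact scan outside this class must give up invertibility, continuity, or fixed dimension.

## Appendix A. Finite-length rigidity: complete proof

### A.1 The classical inputs

We use three published results.

**(BU)** If $O$ is a bounded symmetric open neighborhood of $0$ in $\mathbb R^j$ and $m<j$, every continuous map $\partial O\to\mathbb R^m$ takes equal values at some pair $\pm u$ (Deimling, 1985, §4).

**(H1)** Let $\Gamma$ be a connected, locally connected, locally compact Hausdorff group. Suppose every Lie quotient of $\Gamma$ by a compact normal subgroup has dimension at most $m$. Then $\Gamma$ is a Lie group of dimension at most $m$.

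**(H2)** For a connected locally compact Hausdorff group $\Gamma$, every one-parameter subgroup of a Lie quotient by a compact normal subgroup lifts to a one-parameter subgroup of $\Gamma$.

For (H1) and (H2), see Montgomery and Zippin (1955, Chapter IV). Statement (H1) combines approximation by Lie quotients with the local structure theorem: bounded dimension makes $\Gamma$ locally the product of a local Lie group and a compact totally disconnected group, and local connectedness makes the second factor finite.

Until Section A.6, assume that $Z$ is compact. Give $Z^n$ the maximum of the Euclidean distances between corresponding inputs. The diameter of a probe is the diameter of its image. A subset $U$ of a group is *symmetric* if $U=U^{-1}$.

### A.2 A maximal probe absorbs short paths

Appending a constant word preserves (3) and does not change the diameter. So there is no $(m+1)$-probe of any length at most $N_m$. In particular there is none of length $3^{m+1}$. Since $0$-probes of diameter zero exist, there are $j\le m$ and $\delta_0>0$ such that, with $n=3^j$:

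- **(P1)** there are $j$-probes of length $n$ with arbitrarily small diameter;
- **(P2)** no $(j+1)$-probe of length at most $3n$ has diameter at most $\delta_0$.

Call a $j$-probe $W:\overline O\to Z^n$ *small* if its diameter is at most $\delta_0$. Define

$$P(u)=[W(u)]^{-1}[W(-u)],\qquad Q(u)=[W(u)][W(-u)]^{-1},$$

$$U_W=G\setminus\bigl(P(\partial O)\cup Q(\partial O)\bigr).$$

We have $P(-u)=P(u)^{-1}$ and $Q(-u)=Q(u)^{-1}$. Together with compactness and (3), this shows that $U_W$ is a symmetric open neighborhood of the identity $e$.

A *short path* is a pair of paths $x,x':[0,1]\to Z^l$ with $l\le2n$ and $x(0)=x'(0)$, whose images together have diameter at most $\delta_0$. Its *right quotient* is $[x(t)][x'(t)]^{-1}$. Its *left quotient* is $[x(t)]^{-1}[x'(t)]$.

**Lemma 6 (Absorption).** *Let $W$ be a small probe. If the right quotient $\eta$ of a short path stays in $U_W$, there is a connected set $K\subset O$ containing $0$ with*

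$$\eta(1)\in P(K)\subset\{\eta(t)^{\pm1}:0\le t\le1\}.$$

*The same holds for left quotients, with $Q$ in place of $P$.*

*Proof.* On $\overline O\times[-1,1]$ define a continuous family of words by concatenation:

$$W'(u,t)=\begin{cases}W(u)\,x(t),&t\ge0,\\ W(u)\,x'(-t),&t\le0.\end{cases}$$

Its length is at most $3n$ and its diameter is at most $\delta_0$. Let $\Sigma$ be the set where $[W'(u,t)]=[W'(-u,-t)]$. This set is compact, invariant under negation, and contains the origin. The defining equation reads $P(u)=\eta(t)$ for $t\ge0$, and $P(u)=\eta(-t)^{-1}$ for $t\le0$. Since $\eta$ stays in $U_W$, the set $\Sigma$ misses $\partial O\times[-1,1]$.

Suppose the component of the origin in $\Sigma$ misses $\{|t|=1\}$. In a compact Hausdorff space, a component is the intersection of the clopen sets containing it. So some clopen $\Sigma_0\subset\Sigma$ contains the origin and misses $\{|t|=1\}$. Replace it by $\Sigma_0\cap(-\Sigma_0)$.

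Choose $\varepsilon>0$ smaller than the distances from $\Sigma_0$ to $\Sigma\setminus\Sigma_0$ and to the complement of $O\times(-1,1)$. The open $\varepsilon$-neighborhood $O'$ of $\Sigma_0$ is bounded and symmetric, and $\partial O'$ misses $\Sigma$. Then $W'$ on $\overline{O'}$ is a $(j+1)$-probe, contradicting (P2).

The component therefore meets $\{|t|=1\}$. It is invariant under negation, so it meets $\{t=1\}$. Its projection to $O$ is the required set $K$. For a left quotient, place $W(u)$ to the right of $x$ and $x'$. The equation becomes $Q(u)=\eta(|t|)^{\pm1}$, and the argument is unchanged. ∎

### A.3 Small quotients define a locally compact group

Define symmetric subsets of $F$ by

$$\mathcal L_l(\delta)=\{[x]^{-1}[x']\},\qquad \mathcal R_l(\delta)=\{[x][x']^{-1}\},$$

where $x,x'\in Z^l$ range over pairs at distance at most $\delta$. Both sets increase with $l$: prepend a common input for $\mathcal L$, and append one for $\mathcal R$. For fixed $l$, compactness shows that they shrink to $e$ in $G$ as $\delta\to0$.

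For every $\delta>0$ there is $\delta'>0$ such that

$$
\mathcal R_{2n}(\delta')\subset\mathcal L_n(\delta),\qquad
\mathcal L_{2n}(\delta')\subset\mathcal R_n(\delta).
\tag{A.1}
$$

To see this, use (P1) to choose a small probe $W$ of diameter at most $\delta$. Take $\delta'\le\delta_0$ so that both left-hand sets lie in $U_W$. Given $x,x'$ at distance at most $\delta'$, keep the first word at $x$ and move the second along the segment from $x$ to $x'$. This is a short path whose quotients stay in $U_W$. Lemma 6 puts their endpoints in $P(O)\subset\mathcal L_n(\delta)$ and $Q(O)\subset\mathcal R_n(\delta)$, respectively.

By (A.1), the four families $\mathcal L_n,\mathcal L_{2n},\mathcal R_n,\mathcal R_{2n}$ generate the same filter $\mathfrak F$ as $\delta\to0$. We check the three axioms for the neighborhood filter of a group topology.

*Inversion.* The generating sets are symmetric and contain $e$.

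*Conjugation.* For every word $y$ of length at most $n$,

$$
[y]^{-1}\mathcal L_n(\delta)[y]\subset\mathcal L_{2n}(\delta),\qquad
[y]\,\mathcal R_n(\delta)[y]^{-1}\subset\mathcal R_{2n}(\delta).
\tag{A.2}
$$

So conjugation by each generator and by its inverse preserves $\mathfrak F$.

*Multiplication.* For words of length $n$,

$$\bigl([y]^{-1}[y']\bigr)\bigl([x][x']^{-1}\bigr)=[y]^{-1}\bigl([y'x][yx']^{-1}\bigr)[y].$$

With $\delta'$ as in (A.1), this identity and (A.2) give $\mathcal L_n(\delta')\mathcal R_n(\delta')\subset\mathcal L_{2n}(\delta)$. Thus every member of $\mathfrak F$ contains the square of another.

From now on, $F$ carries the resulting group topology. It is finer than the topology inherited from $G$, so it is Hausdorff. The input map is continuous because $[z]^{-1}[z']\in\mathcal L_n(\delta)$ whenever $|z-z'|\le\delta$.

Each basic neighborhood $\mathcal L_n(\delta)$ is therefore a continuous image of a compact convex set of pairs. Hence $F$ is locally compact and locally connected, and its identity component $F_0$ is open. Since $Z$ is connected, all $[z]$ lie in one coset of $F_0$.

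### A.4 Words of fixed length follow thin open sets

**Lemma 7 (Steering).** *For every small probe $W$, there is a symmetric open neighborhood $U_0$ of $e$ in $F_0$ with the following property. Let $U\subset U_0$ be open, connected, and symmetric, with $e\in U$. For each $p\in U$ there is a path $u:[0,1]\to O$ such that $u(0)=0$, $P(u(t))\in U$ for all $t$, and $P(u(1))=p$.*

*Proof.* For a symmetric open set $V\subset F\cap U_W$ containing $e$, let $S(V)$ be the set of endpoints of paths $P\circ u$ that stay in $V$, where $u$ is a path in $O$ starting at $0$. Define $S'(V)$ in the same way using $Q$.

Components of open subsets of $\mathbb R^j$ are path connected. Lemma 6 therefore shows that a right quotient of a short path staying in $V$ ends in $S(V)$. Likewise, a left quotient staying in $V$ ends in $S'(V)$. Applying both facts to the short paths $(W(u(t)),W(-u(t)))$ gives $S(V)=S'(V)$.

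By compactness of $Z^n$, choose $U_0\subset F_0\cap U_W$ so that $[y]U_0[y]^{-1}\subset U_W$ for every $y\in Z^n$. We claim that

$$
p\in S(U),\quad \delta\le\delta_0,\quad \mathcal L_n(\delta)p\subset U
\quad\Longrightarrow\quad \mathcal L_n(\delta)p\subset S(U).
\tag{A.3}
$$

Let $p'=[y]^{-1}[y']p$, with $y,y'\in Z^n$ at distance at most $\delta$. Choose a path $u$ from $0$ such that $Q\circ u$ stays in $U$ and ends at $p$. First follow the pair

$$\bigl(y\,W(u(t)),\ y\,W(-u(t))\bigr).$$

Then move the prefix of the first word along the segment $y(s)$ from $y$ to $y'$. This is a short path. Its right quotient is first $[y]Q(u(t))[y]^{-1}$ and then $[y]\bigl([y]^{-1}[y(s)]p\bigr)[y]^{-1}$. It stays in $V=[y]U[y]^{-1}\subset U_W$, so $[y]p'[y]^{-1}\in S(V)$.

Choose a path $v$ from $0$ such that $P\circ v$ stays in $V$ and ends at that point. The short path $(W(v(t))\,y,\ W(-v(t))\,y)$ has left quotient $[y]^{-1}P(v(t))[y]$. This stays in $U$ and ends at $p'$. Hence $p'\in S'(U)=S(U)$, proving (A.3).

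Given $p_0\in U$, choose $\delta\le\delta_0$ with $\mathcal L_n(\delta)^2p_0\subset U$. By (A.3) and symmetry, a point of $\mathcal L_n(\delta)p_0$ belongs to $S(U)$ exactly when $p_0$ does. So $S(U)$ is open and closed in $U$. It contains $e$, and therefore equals $U$. ∎

### A.5 The dimension is at most $m$

By (P1) and compactness, some word $w\in Z^n$ has the image of a small probe in each of its neighborhoods.

Suppose $q:F_0\to H$ is a Lie quotient with compact kernel and $\dim H\ge m+1$. Give the Lie algebra of $H$ an inner product, choose orthonormal vectors $Y_1,\dots,Y_{m+1}$, and put $\theta=1/(6(m+1))$. Define

$$q_i(p)=q\bigl([w]^{-(m+1-i)}\,p\,[w]^{m+1-i}\bigr),\qquad p\in F_0.$$

Each $q_i$ is $q$ composed with an automorphism of $F_0$. By (H2), there are one-parameter subgroups $\xi_i$ of $F_0$ with $q_i(\xi_i(t))=\exp(tY_i)$.

For words $x_1,\dots,x_{m+1}\in Z^n$, put

$$d_i=[x_{i+1}]\cdots[x_{m+1}],\qquad e_i=[w]^{-(m+1-i)}d_i.$$

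When all the words equal $w$, every $e_i$ is the identity. So there is a neighborhood of $w$ such that, whenever all the words lie in it,

$$
e_i\in F_0,\qquad \bigl\|\operatorname{Ad}q(e_i)^{-1}-I\bigr\|\le\theta\qquad\text{for all }i.
\tag{A.4}
$$

Fix a small probe $W$ with image in that neighborhood, and take $U_0$ from Lemma 7.

Let $\Theta_i$ be the open $\theta\varepsilon$-neighborhood of the segment $[-\varepsilon,\varepsilon]Y_i$. For small $\varepsilon>0$, the set $\exp\Theta_i$ is open and symmetric, and $\xi_i([0,\varepsilon])\subset U_0$. Let $U_i$ be the component of $e$ in $U_0\cap q_i^{-1}(\exp\Theta_i)$. It is open, symmetric, and contains $\xi_i(\varepsilon)$.

Lemma 7 gives a path $u_i$ from $0$ such that $P\circ u_i$ stays in $U_i$ and ends at $\xi_i(\varepsilon)$. Extend it to $[-1,1]$ by $u_i(-t)=-u_i(t)$, and define

$$W''(t)=W(u_1(t_1))\cdots W(u_{m+1}(t_{m+1})),\qquad t\in[-1,1]^{m+1}.$$

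Write $x_i=W(u_i(t_i))$ and $p_i=P(u_i(t_i))\in U_i$. Since $[W(-u_i(t_i))]=[x_i]p_i$, we have

$$[W''(t)]^{-1}[W''(-t)]=\prod_{i=1}^{m+1}d_i^{-1}p_id_i.$$

Choose $V_i\in\Theta_i$ with $q_i(p_i)=\exp V_i$. The image of this product under $q$ is

$$\prod_i\exp V_i'=\exp\Bigl(\sum_iV_i'+O(\varepsilon^2)\Bigr),\qquad V_i'=\operatorname{Ad}q(e_i)^{-1}V_i.$$

The Baker–Campbell–Hausdorff remainder is uniform in $t$. By (A.4) and $\|V_i\|\le2\varepsilon$, each $V_i'$ is within $3\theta\varepsilon$ of a multiple of $Y_i$.

On the boundary of the cube, some $|t_l|=1$, and we may take $V_l=\pm\varepsilon Y_l$. Therefore

$$\Bigl|\Bigl\langle\sum_iV_i',\,Y_l\Bigr\rangle\Bigr|\ge\varepsilon-3(m+1)\theta\varepsilon=\varepsilon/2.$$

For small $\varepsilon$, the product is not the identity at any boundary point. Thus $W''$ is an $(m+1)$-probe of length $(m+1)n\le N_m$, a contradiction.

By (H1), $F_0$ is a Lie group of dimension at most $m$. Since $F_0$ is open, the same holds for $F$.

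### A.6 Noncompact input domains

Exhaust $Z$ by increasing nonempty compact convex sets $Z_i$, so that each point of $Z$ has a relative neighborhood inside some $Z_i$. The compact case gives Lie groups $F^{(i)}$ of dimension at most $m$.

The inclusion $F^{(i)}\to F^{(i+1)}$ is continuous. Indeed, the input map into $F^{(i+1)}$ is continuous on the compact set $Z_i$, so the basic neighborhoods $\mathcal L_n(\delta)$ of $F^{(i)}$ shrink to $e$ in $F^{(i+1)}$.

The dimensions are therefore nondecreasing and eventually constant. An injective continuous homomorphism between connected Lie groups of equal dimension is an isomorphism, so the identity components stabilize. Each $F^{(i)}$ is generated by its identity component and one fixed element $[z_*]$, with $z_*\in Z_1$. Hence the groups and their topologies stabilize. The limit is $F$, and the input map is continuous on all of $Z$. This proves Theorem 2. ∎

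## Appendix B. Two linear layers: complete construction

We use two facts from Hochschild (1965, Chapters XVI and XVIII).

**(L1)** The center of a connected Lie group lies in a connected abelian subgroup.

**(L2)** The commutator subgroup of a connected Lie subgroup of $\mathrm{GL}_r(\mathbb R)$ is closed in $\mathrm{GL}_r(\mathbb R)$, whether or not the subgroup itself is closed.

### B.1 Lifting the recurrence

Fix $z_*\in Z$ and put $g=T_{z_*}$. Let $p:L\to F_0$ be the universal cover, and let $\alpha$ be the automorphism of $L$ lifting $f\mapsto gfg^{-1}$. Since $Z$ is convex, the map $z\mapsto T_zg^{-1}\in F_0$ has a continuous lift $\phi:Z\to L$. Define

$$\ell_0=e,\qquad \ell_t=\phi(z_t)\,\alpha(\ell_{t-1}).$$

Induction gives

$$
T_{(z_1,\dots,z_t)}=p(\ell_t)\,g^t.
\tag{B.1}
$$

It suffices to recover $(\ell_t,t)$ continuously.

### B.2 The first layer

Because $L$ is simply connected, $L/[L,L]$ is a vector space of dimension at most $r$. Write $\operatorname{ab}$ for the quotient map, and $\bar\alpha$ for the linear map induced by $\alpha$. Store $u_t=(\operatorname{Ad}\ell_t,\operatorname{ab}\ell_t,t)$. Its updates are affine:

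$$
\operatorname{Ad}\ell_t=\operatorname{Ad}\phi(z_t)\;d\alpha\;(\operatorname{Ad}\ell_{t-1})\;(d\alpha)^{-1},\qquad
\operatorname{ab}\ell_t=\operatorname{ab}\phi(z_t)+\bar\alpha\operatorname{ab}\ell_{t-1}.
$$

This uses at most $r^2+r+1$ coordinates.

The homomorphism $\pi=(\operatorname{Ad},\operatorname{ab})$ has kernel $C$, the intersection of the center with $[L,L]$. This subgroup is closed, central, and preserved by $\alpha$.

The image $\pi(L)$ is closed in its Euclidean space. To prove this, suppose $\pi(k_i)$ converges. The map $\operatorname{ab}$ has a continuous section, obtained by exponentiating a linear section of its differential. So there are $k_i'\to k'$ with $\operatorname{ab}k_i'=\operatorname{ab}k_i$. The matrices $\operatorname{Ad}(k_i'^{-1}k_i)$ converge, have determinant one, and lie in the commutator subgroup of $\operatorname{Ad}L$. By (L2), their limit is $\operatorname{Ad}k''$ for some $k''\in[L,L]$. Hence $\pi(k_i)\to\pi(k'k'')$.

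The open mapping theorem now makes $L/C\to\pi(L)$ a homeomorphism. Put $\lambda_t=\alpha^{-t}(\ell_t)$. Then $u_t$ continuously determines $t$ and the coset $\lambda_tC$. Moreover,

$$
\lambda_t=\psi_t\lambda_{t-1},\qquad \psi_t=\alpha^{-t}(\phi(z_t)).
\tag{B.2}
$$

### B.3 Equivariant coordinates for the center

Take the closure of the abelian subgroup in (L1). It is isomorphic to $\mathbb R^{d_1}\times(S^1)^{d_2}$ with $d_1+d_2\le r$. Restriction to $C$ gives a homomorphism

$$\chi=(\chi_0,\chi_1,\dots,\chi_{d_2}):C\to\mathbb R^{d_1}\times(S^1)^{d_2}$$

that is a topological embedding.

The manifold $L/C$ has dimension at most $r$. A cover by sets on which $L\to L/C$ has continuous sections can therefore be refined into $r+1$ families of pairwise disjoint open sets. Taking unions gives an open cover $V_0,\dots,V_r$ with a continuous section $s_i$ on each $V_i$. Let $(\omega_i)$ be a subordinate partition of unity.

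For $\lambda C\in V_i$, write $\lambda=s_i(\lambda C)\,\zeta_i(\lambda)$ with $\zeta_i(\lambda)\in C$. Define

$$
\sigma(\lambda)=\sum_{i=0}^r\omega_i(\lambda C)\,\chi_0(\zeta_i(\lambda)),\qquad
\kappa_l(\lambda)=\Bigl(\sqrt{\omega_i(\lambda C)}\;\chi_l(\zeta_i(\lambda))\Bigr)_{i=0}^r
$$

for $1\le l\le d_2$, with the $i$th term set to zero outside $V_i$. These maps are continuous, and each $\kappa_l(\lambda)$ is a unit vector in $\mathbb C^{r+1}$. For $\zeta\in C$,

$$
\sigma(\lambda\zeta)=\sigma(\lambda)+\chi_0(\zeta),\qquad
\kappa_l(\lambda\zeta)=\chi_l(\zeta)\,\kappa_l(\lambda).
\tag{B.3}
$$

### B.4 The second layer and the readout

Store $v_t=(\sigma(\lambda_t),\kappa_1(\lambda_t),\dots,\kappa_{d_2}(\lambda_t))$. This uses $d_1+2d_2(r+1)\le2r(r+1)$ real coordinates. Pad either layer with zeros if necessary. With $\lambda=\lambda_{t-1}$, equation (B.2) gives

$$
\sigma(\lambda_t)=\sigma(\lambda)+\bigl\{\sigma(\psi_t\lambda)-\sigma(\lambda)\bigr\},\qquad
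\kappa_l(\lambda_t)=\bigl\{\kappa_l(\psi_t\lambda)\,\kappa_l(\lambda)^*\bigr\}\,\kappa_l(\lambda).
$$

By (B.3), both expressions in braces are unchanged when $\lambda$ is replaced by $\lambda\zeta$. They are therefore continuous functions of $(z_t,t,\lambda C)$, and hence of $(z_t,u_{t-1})$. Their domain $Z\times\pi(L)\times\{0,1,2,\dots\}$ is closed in $Z\times\mathbb R^{r^2+r+1}$. Tietze's theorem extends them to the continuous gates $B$ and $c$ in (2).

To decode, obtain $t$ and $\lambda_tC$ from $u_t$. Choose a continuous local section near this coset, with value $s$, and write $\lambda_t=s\zeta$. By (B.3),

$$\chi_0(\zeta)=\sigma(\lambda_t)-\sigma(s),\qquad \chi_l(\zeta)=\kappa_l(s)^*\kappa_l(\lambda_t).$$

Since $\chi$ is an embedding, these formulas recover $\zeta$ continuously from $(u_t,v_t)$. They thus recover $\ell_t=\alpha^t(s\zeta)$, independently of the chosen section. Set $D(u_t,v_t,x)=p(\ell_t)g^tx$. Equation (B.1) proves Theorem 3. ∎

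## Appendix C. Consequences for recurrences and learners

### C.1 Proof of Theorem 1

Let $G$ be the homeomorphism group of $X$ with the compact-open topology. It is a Hausdorff topological group because $X$ is locally compact, locally connected, and Hausdorff (Arens, 1946). Its action on $X$ is continuous, as is $z\mapsto[z]=T_z$. Write chunks with the newest input on the left, so that $[h]=T_h$.

If there is no $(m+1)$-probe of length $N_m$, Theorems 2 and 3 give (b).

Otherwise, let $W$ be such a probe. The function

$$u\mapsto\sup_{x\in X}\operatorname{dist}\bigl(T_{W(u)}x,\ T_{W(-u)}x\bigr)$$

is positive and lower semicontinuous on the compact set $\partial O$. It is therefore at least some $2\gamma>0$.

For $N\ge N_m$, let a fixed chunk of length $N-N_m$ act before $W(u)$. Its update is onto, so the supremum is unchanged. By (BU), any continuous encoder into $\mathbb R^m$ gives the same code to the padded chunks at some pair $\pm u$. The triangle inequality forces error at least $\gamma$ for every decoder. This is (a). ∎

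### C.2 Proof of Corollary 4

Alternative (a) fails, so the updates generate a Lie group $F$. All updates lie in one component, and the blank input makes it the identity component. Thus $F$ is connected.

Every orbit in $\mathbb R$ is a point or an interval. An interval orbit has an interior point, and $F$ acts by homeomorphisms of $\mathbb R$, so the orbit is open. The components of the complement of the common fixed set are therefore orbits.

On each such interval, the quotient of $F$ by the kernel of the action acts faithfully and transitively. Lie's classification states that a faithful transitive continuous action of a connected Lie group on the line is topologically conjugate to one of three standard actions (Ghys, 2001, §4.1). These are the translations, the orientation-preserving affine maps, and the universal cover of $\mathrm{PSL}_2(\mathbb R)$. The first two are affine, and the third is (4). ∎

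### C.3 Proof of Theorem 5

Let $\mathcal H=\bigsqcup_{n\ge0}Z^n$. Under concatenation, $\mathcal H\times\mathcal H$ is a locally compact, $\sigma$-compact Hausdorff topological semigroup. Define

$$(h,h')\sim(k,k')\quad\Longleftrightarrow\quad hk'\equiv kh'.$$

Order independence makes $\equiv$ compatible with concatenation. If $hk'\equiv kh'$ and $kl'\equiv lk'$, then $hl'kk'\equiv lh'kk'$. Losslessness gives $hl'\equiv lh'$. Thus $\sim$ is transitive, and it is a congruence. It is closed because $f$ is continuous at each length and takes values in a Hausdorff space.

The quotient of a locally compact, $\sigma$-compact Hausdorff semigroup by a closed congruence is a Hausdorff topological semigroup (Lawson and Madison, 1971). Here the quotient $G$ is an abelian group. Inversion is induced by exchanging the two histories, so it is continuous. Let $[z]$ be the class of $(z,\varnothing)$. Then $[h]=[h']$ exactly when $h\equiv h'$.

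An $(m+1)$-probe of length $N_m$ could be padded to length $N$. By (BU), the given summary would then merge two inequivalent histories. So no such probe exists.

Theorem 2 makes $F_0$ a connected abelian Lie group of dimension $r\le m$. It has a covering homomorphism $p:\mathbb R^r\to F_0$. Fix $z_*\in Z$. Since $Z$ is convex, the map $z\mapsto[z][z_*]^{-1}$ lifts to a continuous $\varphi:Z\to\mathbb R^r$. For every history of length $n$,

$$[h]=p\Bigl(\sum_{i=1}^n\varphi(z_i)\Bigr)\,[z_*]^n.$$

Histories with equal lengths and equal sums are therefore equivalent. Padding $\varphi$ with $m-r$ zero coordinates completes the proof. ∎
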